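# Correlated Multi-Armed Bandits with Missing Pseudo-Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the correlated bandit model of Gupta, Chaudhari, Joshi and Yağan, the player holds a table of *pseudo-rewards*, which bound the mean reward of one arm given the reward of another. Their experiments erase entries of this table at random. We determine what the remaining entries are worth. Suppose that there are at most $K$ arms and $m$ reward values, that the entries are exact conditional means, and that each survives with probability $q$, bounded away from one. Up to logarithmic factors, the minimax regret is
$$\min\left\{T,\ \sqrt{KT},\ \sqrt{T/q^{m}},\ T^{2/3}/q^{1/3}\right\}.$$
When $K$ and $m$ may grow polynomially with $T$, erasing any fixed fraction of the table therefore raises the regret exponent from $1/2$ to $2/3$. The lower bound holds for every algorithm. The matching algorithm exploits the fact that all arms share one joint distribution. If only pairs of arms need have joint distributions, the optimal exponent is $3/4$.

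## 1 Introduction

### 1.1 Background and Motivation

**Correlated multi-armed bandits.** A classical bandit algorithm learns about an arm only by pulling it, and its worst-case regret is of order $\sqrt{KT}$. Gupta, Chaudhari, Joshi and Yağan [1] give the player additional information in the form of pseudo-rewards
$$s_{\ell,k}(r)\ \ge\ \mathbb E[R_\ell\mid R_k=r].$$
Their C-UCB algorithm has regret $(C-1)\,O(\log T)+O(1)$. Here $C$ counts the *competitive* arms, whose expected pseudo-reward with respect to the optimal arm is at least the optimal mean. If the table is exact and the optimal arm is unique, then $C=1$.

**Missing pseudo-rewards.** The table has about $K^2m$ entries, and some will usually be unavailable. The proposal of [1] is to replace them by the largest possible reward. This is tested on MovieLens and Goodreads by erasing between 10% and 70% of the entries at random.

The guarantee for C-UCB weakens sharply under this operation. Take rewards in $[0,1]$ and an exact table. Averaged over the erasures, the expected pseudo-reward of arm $\ell$ becomes $1-q(1-\mu_\ell)$. By Markov's inequality, the arm stays non-competitive with probability at most $q(1-\mu_\ell)/(1-\mu^*)$. For small gaps, the expected value of $C$ is thus linear in $K$. We ask how much of this loss can be avoided.

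### 1.2 An Illustrative Example

The following heuristic explains the rates. Suppose that $n$ movies, rated on a five-star scale, have nearly equal means, and that we wish to estimate each mean to accuracy $\epsilon$.

**Using complete functions.** If all five entries of $s_{\ell,k}$ survive, ratings of movie $k$ give unbiased estimates for movie $\ell$. A typical movie has such a partner only when $n\gtrsim q^{-5}$.

**Averaging incomplete functions.** Each movie $\ell$ has about $qn$ surviving entries $s_{\ell,k}(r)$. A reweighted average of them estimates its mean with error $(qn)^{-1/2}$. Further pulls do not reduce this error, because the same entries are missing in every round.

**Using the joint distribution.** All entries describe the same population of users, so they are inner products of random variables. This structure lets us predict typical missing entries with error $(qn)^{-1/2}$. If we average only the prediction errors, the error in the mean falls to $(qn)^{-1}$.

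Our lower bound shows that no further gain is possible. When $n\lesssim\min\{q^{-5},1/(q\epsilon)\}$, the table can conceal which movie is better by $\epsilon$. Substituting the usual hard gap $\epsilon=\sqrt{n/T}$ into $n=1/(q\epsilon)$ gives $n=(T/q^2)^{1/3}$.

### 1.3 Main Contributions and Organization

**i) A lower bound for all algorithms.** For the model of Section 2, we construct instances on which the surviving entries reveal almost nothing about the optimal arm (Theorem 2). This holds even if the player is told that they are exact.

**ii) A matching algorithm.** Section 3 presents C-ELIM, which attains the lower bound up to logarithmic factors (Theorem 1). It need not know that the table is exact. If the entries are only upper bounds, its regret remains $\tilde O(\sqrt{KT})$.

**iii) The value of the joint distribution.** The analysis of C-UCB considers only pairs of arms. We determine the minimax regret when only pairwise distributions are assumed to exist, and it is polynomially larger (Theorem 3).

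Section 4 states and discusses these results. The appendices contain the proofs.

## 2 Problem Formulation

### 2.1 Correlated Bandits with Erased Entries

There are at most $K$ arms, with rewards in a known set $\mathcal V\subset[0,1]$ of size at most $m$, where $K,m\ge2$. In each round a reward vector $(R_k)_k$ is drawn independently from an unknown law $P$. The player pulls an arm $k_t$ and sees only its reward. Write $\mu_k=\mathbb E R_k$, $\mu^*=\mu_{k^*}=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. The regret is $Reg(T)=\sum_{t\le T}\Delta_{k_t}$.

**Definition 1 (Valid and exact tables).** A table with entries $s_{\ell,k}(r)\in[0,1]$ is *valid* if $s_{\ell,k}(r)\ge\mathbb E[R_\ell\mid R_k=r]$ whenever $\Pr(R_k=r)>0$. It is *exact* if equality holds in all these cases. We set $s_{k,k}(r)=r$.

Let $\phi_{\ell,k}=\mathbb E[s_{\ell,k}(R_k)]$. Then $\phi_{\ell,k}\ge\mu_\ell$ for a valid table, with equality for an exact one.

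**Definition 2 (Erasure).** After $P$ and the table are fixed, each entry survives independently with probability $q$. The set of surviving positions is the *mask*. A function $s_{\ell,k}$ is *complete* if all its entries survive.

The player sees the mask and the surviving entries, and knows $q$ and $T$. For uniform notation, the diagonal entries are masked too. Define
$$\mathcal R(K,m,q,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances with exact tables}}\mathbb E[Reg(T)],$$
where the expectation includes the mask. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(KmT)$.

### 2.2 A Relaxation: Pairwise Exact Tables

The player observes one reward per round, so the problem is well defined once the marginal laws and the table are given. Call a table *pairwise exact* if each pair $\{k,\ell\}$ has a joint law with the given marginals whose conditional means are $s_{\ell,k}$ and $s_{k,\ell}$. These laws need not extend to a law on all arms. Let $\mathcal R_{\rm pair}$ be the minimax regret over this larger class.

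### 2.3 Comparison with Related Models

1. **Structured bandits.** The algorithms of [3, 4] attain instance-dependent asymptotic bounds for a fixed structure as $T\to\infty$. They do not give minimax rates under erasure. The best-arm identification result of [2], like [1], is expressed through competitive arms.

2. **Side observations.** Complete functions act as edges of a feedback graph [5, 6]. The upper bound $\sqrt{T/q^m}$ is the familiar consequence of that viewpoint. A random feedback graph of density $q$ that is redrawn in every round permits regret $\tilde O(\sqrt{T/q})$ [6]. Our mask is drawn once and depends on the reward value as well as the pair of arms.

3. **Missing features and matrix completion.** Dasarathy, Gattani and Jain [7] study linear bandits with missing action coordinates. We assume neither a linear model nor low rank. Our completion lemma is a weighted version of known max-norm guarantees [8, 9].

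We also use the difference estimator from survey sampling [10], the splitting of a mask into independent masks [11], phased elimination [12], and the averaging argument for bandit lower bounds [13]. The new ingredients are the hard instances and the use of these tools to obtain accuracy $1/(qn)$ from an arbitrary exact table.

## 3 The Proposed C-ELIM Algorithm

Let $\lambda=\lceil c\ln(KmT)\rceil$ for a sufficiently large absolute constant $c$. Put $H=2\lambda^2$ and $\bar q=q/H$.

The player first generates $H$ independent masks of density $\bar q$, all contained in the original mask. This is possible because a union of $H$ such masks has density at most $q$. Thin the original mask to that density, and at each retained position draw the membership pattern conditioned on being nonempty. A *fresh* mask is one that has not yet been used.

### 3.1 Estimating Means from an Incomplete Table

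Each of the following routines receives a set $\mathcal A$ of arms and an accuracy $\epsilon$. It returns estimates $(U_\ell)_{\ell\in\mathcal A}$ or declares failure. To *measure* an arm means to average $\lceil\lambda/\epsilon^2\rceil$ new rewards from it.

Each routine has a parameter $n$. If $|\mathcal A|\le n$, it simply measures every arm. Otherwise it chooses $\mathcal D\subset\mathcal A$ with $|\mathcal D|=n$ and proceeds as follows.

**Routine F (complete functions).** Here $n=\lceil2\lambda q^{-m}\rceil$. Measure the arms in $\mathcal D$. For $\ell\in\mathcal A\setminus\mathcal D$, if $s_{\ell,k}$ is complete for some $k\in\mathcal D$, let $U_\ell$ be its average over the new rewards of $k$. If at least $n$ arms still lack estimates, fail. Otherwise measure them.

**Routine M (matrix completion).** Put
$$V=12000\lambda^3,\qquad n=\left\lceil\frac{2V}{\bar q\epsilon}\right\rceil,\qquad N=\left\lceil6\lambda\bar qn+\frac{2\lambda}{\epsilon^2}\right\rceil.$$
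Pull each arm in $\mathcal D$ a further $N$ times. For a column index $c=(k,r)\in\mathcal D\times\mathcal V$, let $w_c$ be the empirical frequency of $r$ in these pulls of $k$. Define the partly known matrix
$$X_{\ell c}=w_c\,s_{\ell,k}(r).$$
Note that $\sum_cw_c=n$. Call $c$ *heavy* if $w_c\ge1/(\bar qn)$.

A matrix $Y$ is *admissible* if it vanishes outside the heavy columns and there are vectors $a_\ell,b_c$ such that, on the heavy columns,
$$Y_{\ell c}=\langle a_\ell,b_c\rangle\in[0,w_c],\qquad\|a_\ell\|\le1,\qquad\|b_c\|^2\le2w_c.$$

While at least $n$ arms lack estimates, make the following pass. Group these arms into as many disjoint blocks of size $n$ as possible, and take two fresh masks. For each block:

1. Find an admissible $Y$, with rows indexed by the block, that agrees with $X$ at the heavy positions of the first mask. This is a semidefinite feasibility problem. If it has no solution, fail.
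2. For an arm $\ell$ in the block, put $z_c=X_{\ell c}-Y_{\ell c}$, and let $\xi_c$ indicate that $(\ell,c)$ is in the second mask. If $\sum_c\xi_cz_c^2\le V$, accept the estimate
$$U_\ell=\frac1n\Big(\sum_cY_{\ell c}+\frac1{\bar q}\sum_c\xi_cz_c\Big).$$
3. If fewer than half of the block's estimates are accepted, fail.

Finally, measure the fewer than $n$ remaining arms.

### 3.2 The C-ELIM Algorithm

Let $\mathcal A_1$ contain all arms. Phase $i=1,2,\dots$ has accuracy $\epsilon_i=2^{-i}$ and three steps.

**Step 1: Estimate the active arms.** Run Routine M on $(\mathcal A_i,\epsilon_i)$ if $1/(q\epsilon_i)\le q^{-m}$, and Routine F otherwise.

**Step 2: Check the leader.** Measure an arm with the largest $U_\ell$, and call the result $\beta_i$.

**Step 3: Eliminate.** Set $\mathcal A_{i+1}=\{\ell\in\mathcal A_i:U_\ell\ge\beta_i-2\epsilon_i\}$.

The algorithm switches permanently to a new run of UCB in any of three cases:

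- A routine fails.
- Step 2 gives $\beta_i<\max_\ell U_\ell-2\epsilon_i$.
- In a phase $i\ge2$, an arm about to be pulled has $n_k\ge1$ earlier pulls and empirical mean $\hat\mu_k<\beta_{i-1}-3\epsilon_{i-1}-\sqrt{\lambda/n_k}$.

## 4 Regret Analysis and Bounds

### 4.1 The Effective Number of Arms

Define
$$K(\epsilon)=\min\Big\{K,\ q^{-m},\ \frac1{q\epsilon}\Big\},\qquad K_{\rm eff}=\min\Big\{K,\ T,\ q^{-m},\ (T/q^2)^{1/3}\Big\}.$$
Up to logarithmic factors, $K(\epsilon)$ bounds the number of arms that are sampled to reach accuracy $\epsilon$. The number $K_{\rm eff}$ is its counterpart at horizon $T$.

### 4.2 Regret Bounds

**Theorem 1 (Upper bound).** *For every $q\in(0,1]$ and every exact table, C-ELIM satisfies*
$$\mathbb E[Reg(T)]=\tilde O\Big(\min\Big\{\sqrt{K_{\rm eff}T},\ \frac{K(\Delta_{\min})}{\Delta_{\min}}\Big\}\Big),$$
*where $\Delta_{\min}$ is the smallest positive gap. For every valid table, its expected regret is $\tilde O(\sqrt{KT})$.*

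**Theorem 2 (Lower bound).** *Fix $q_0<1$. For all $K,m\ge2$, $T\ge1$ and $0<q\le q_0$,*
$$\mathcal R(K,m,q,T)=\tilde\Omega\big(\sqrt{K_{\rm eff}T}\big),$$
*with constants depending only on $q_0$. Hence $\mathcal R=\tilde\Theta(\sqrt{K_{\rm eff}T})$.*

**Theorem 3 (Pairwise exact tables).** *Under the assumptions of Theorem 2,*
$$\mathcal R_{\rm pair}(K,m,q,T)=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT},\ \sqrt{T/q^m},\ T^{3/4}/q^{1/4}\Big\}\Big).$$

### 4.3 Proof Sketch

**i) Accepted estimates are accurate.** The second mask is independent of $Y$. It both tests the size of the residuals and estimates their sum. This part holds for every table.

**ii) For exact tables, half the estimates are accepted.** The joint distribution makes the heavy part of $X$ admissible. A covering argument then bounds the total squared residual in a block by $\tilde O(n/q)$.

**iii) The table can hide a gap of order $1/(qn)$.** We correlate $n$ arms through a latent vector of dimension about $qn$, using Gaussian loadings. Given the loadings of all other arms, the entries involving one arm form a well-conditioned Gaussian vector. It has about $qn$ coordinates, each of variance about $1/(qn)$. Raising that arm's mean by $\Delta$ therefore changes its law by about $(qn\Delta)^2$ in KL divergence.

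### 4.4 Discussion on Regret Bounds

**Three exponents.** Let $K$ and $m$ grow polynomially with $T$. Without erasures, the regret is $\tilde O(\sqrt T)$. For any fixed $q<1$, the worst case is $\tilde\Theta(T^{2/3})$, and it already occurs with $O(\log T)$ reward values. Under pairwise exactness it is $\tilde\Theta(T^{3/4})$. The analysis in [1] uses the table only through $\phi_{\ell,k}\ge\mu_\ell$. By Theorem 3, no analysis based solely on such pairwise relations can reach exponent $2/3$.

**A fixed rating scale.** For fixed $m$ and sufficiently large $K$, the term $T^{2/3}/q^{1/3}$ is the smallest when $q^{-1}\le T\le q^{2-3m}$. At longer horizons, using only complete functions is minimax optimal up to logarithms.

**The number of arms.** Our worst case is over *at most* $K$ arms. Hard instances cannot simply be padded with useless arms, because any exact entry conditioned on an independent arm reveals a mean.

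## 5 Conclusion

We determined the minimax regret of correlated bandits with a randomly erased exact table, up to logarithmic factors. Erasure need not restore the linear dependence on $K$ in the guarantee for C-UCB. It does impose a polynomial cost that no algorithm avoids. Two directions remain open.

**Practical algorithms.** The constants and logarithmic factors in C-ELIM are large, and we have not evaluated it experimentally. A simpler index policy with the same rate would be useful.

**Partially loose tables.** We obtain the optimal rate for exact tables and the classical rate for all valid ones. The optimal dependence on an intermediate amount of slack is unknown.

## Appendix A: Standard Results from Previous Works

We use the inequalities of Hoeffding and Pinsker, and the following facts.

**Fact 1 (Chernoff and Bernstein).** If $S$ is a sum of independent $[0,1]$ variables, then $\Pr(S\ge x)\le e^{-x/6}$ for $x\ge2\mathbb ES$, and $\Pr(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$. If $S$ is a sum of independent centered $[-1,1]$ variables with total variance at most $v$, then $\Pr(|S|>x)\le2\exp(-x^2/(2v+2x/3))$.

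**Fact 2 (Grothendieck's inequality [14]).** For finitely many vectors $a_\ell,b_c$ in the unit ball of a real Hilbert space, there are random signs $x_\ell,y_c$ with $\langle a_\ell,b_c\rangle=2\mathbb E[x_\ell y_c]$ for all $\ell,c$.

**Fact 3 (Gaussian matrices [15]).** Let $G$ be an $h\times d$ matrix with $h\le d$ and independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-x^2/2}$, all $h$ singular values lie within $(\sqrt h+x)/\sqrt d$ of $1$. A given row has norm above $2$ with probability at most $e^{-d/2}$.

**Fact 4 (Classical bandits [16]).** UCB has regret $\tilde O(\sqrt{KT})$. The minimax regret for two Bernoulli arms is $\Omega(\sqrt T)$. If only the law of arm $j$ changes, from $p$ to $p'$, the KL divergence from the original law of the history to the new one is $\mathbb E[n_j(T)]\,\mathrm{KL}(p\|p')$. Here $n_j(T)$ counts the pulls of $j$, and the expectation is under the original law.

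## Appendix B: Results for Any Valid Table

A successful pass of Routine M settles at least a quarter of the arms without estimates, so there are at most $\lambda$ passes. A completed phase uses at least $\epsilon_i^{-2}$ pulls, so at most $\lambda$ phases begin. Thus $H$ masks suffice.

All phases using Routine M precede those using Routine F. Each fresh mask is therefore independent of everything the algorithm has used so far. If the horizon interrupts a phase, we let that phase finish for the purpose of analysis.

In Appendices B–D we exclude $O(\lambda^4KmT)$ bad events, each of probability at most $2e^{-\lambda}$. For $c$ large enough, their total probability is at most $1/T$. The *good event* is their complement. By Hoeffding's inequality, we may include in it that all measurements are accurate to $\epsilon$, and that $|\hat\mu_k-\mu_k|\le\sqrt{\lambda/n_k}$ throughout the first $T$ rounds.

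**Lemma 1.** *On the good event, Routine F does not fail, and each $U_\ell$ is within $\epsilon$ of $\phi_{\ell,k}$ for some $k$.*

*Proof.* The probability that two disjoint sets of $n$ arms exist with no complete function from the first to the second is at most
$$K^{2n}e^{-q^mn^2}\le e^{-\lambda}.$$
Otherwise, for every choice of $\mathcal D$, fewer than $n$ arms outside it lack a complete function from it. Accuracy follows from Hoeffding's inequality on the new samples. ∎

**Lemma 2.** *On the good event, every estimate accepted by Routine M is within $\epsilon$ of $\frac1n\sum_{k\in\mathcal D}\phi_{\ell,k}$.*

*Proof.* The quantity $\frac1n\sum_cX_{\ell c}$ averages $nN$ independent $[0,1]$ variables. Since $N\ge2\lambda/\epsilon^2$, outside a bad event we have
$$\Big|\frac1n\sum_cX_{\ell c}-\frac1n\sum_{k\in\mathcal D}\phi_{\ell,k}\Big|\le\frac\epsilon2.\tag{1}$$

Condition on everything used before the second mask. The residuals $z_c\in[-1,1]$ are then fixed. Put $\sigma_\ell^2=\bar q\sum_cz_c^2$.

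If $\sigma_\ell^2>2V$, Fact 1 bounds the probability of acceptance by $e^{-V/4}$. If $\sigma_\ell^2\le2V$, it gives $|\sum_c(\xi_c-\bar q)z_c|\le V$ except with probability $2e^{-V/5}$. In that case
$$\Big|U_\ell-\frac1n\sum_cX_{\ell c}\Big|\le\frac V{\bar qn}\le\frac\epsilon2.\qquad∎$$

Consequently, on the good event, the output of either routine satisfies
$$U_\ell\ge\mu_\ell-\epsilon\ \text{ for valid tables},\qquad|U_\ell-\mu_\ell|\le\epsilon\ \text{ for exact tables}.\tag{2}$$

**Lemma 3.** *For every table, phase $i$ uses $\tilde O(K(\epsilon_i)/\epsilon_i^2)$ pulls, all from $\mathcal A_i$.*

*Proof.* Each routine pulls at most $\min\{K,2n\}$ distinct arms. In Routine M we have $\bar qn\le2V/\epsilon_i+1$, so each arm is pulled $\tilde O(\epsilon_i^{-2})$ times. The same is true of Routine F and Step 2. The choice in Step 1 gives $n=\tilde O(\min\{q^{-m},1/(q\epsilon_i)\})$. ∎

## Appendix C: Results for Exact Tables

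**Lemma 4 (Completion).** *Fix the weights and an admissible matrix $X^0$ with $n$ rows. With probability at least $1-\lambda^2e^{-\lambda}$ over a mask of density $\bar q$, every admissible $Y$ agreeing with $X^0$ on the mask satisfies*
$$\|Y-X^0\|_F^2\le2900\,\lambda^3n/\bar q.$$

*Proof.* Let $t_0$ be the largest power of two not exceeding $1/(nm)$. Fix powers of two $t,w$ with $t_0\le t\le w\le1$. Since $n\le K$, there are at most $\lambda^2$ such pairs. Restrict attention to the heavy columns with $w/2<w_c\le w$. There are at most $2n/w$ of them.

By Fact 2, on these columns every admissible $Y$ can be written as $Y_{\ell c}=3\sqrt w\,\mathbb E[x_\ell y_c]$. Replace the expectation by an average of $J=\lceil288w\lambda/t^2\rceil$ independent copies. Each entry changes by more than $t/4$ with probability at most $2e^{-\lambda}$. There are at most $K^2m$ entries, so some realization $\tilde Y$ is within $t/4$ of $Y$ in all of them.

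Such an approximant is specified by at most $3nJ/w$ signs. Since $J\le289w\lambda/t^2$, there are at most $\exp(700n\lambda/t^2)$ possible approximants.

Put $L=701n\lambda/(\bar qt^2)$. Call an approximant *far* if it differs from $X^0$ by more than $t/2$ in at least $L$ positions. The mask misses all these positions with probability at most $e^{-\bar qL}$. By a union bound, except with probability $e^{-\lambda}$, it contains such a position for every far approximant.

If $Y$ agrees with $X^0$ on the mask, then $\tilde Y$ is within $t/4$ of $X^0$ there, so $\tilde Y$ is not far. Hence fewer than $L$ entries have $|Y_{\ell c}-X^0_{\ell c}|>t$. Those with error in $(t,2t]$ contribute at most $4t^2L=2804n\lambda/\bar q$ to the squared norm.

An error in column $c$ is at most $w_c$, so summing over $(t,w)$ accounts for every error above $t_0$. The other errors contribute at most $n^2mt_0^2\le1$. ∎

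**Lemma 5.** *If the table is exact, Routine M does not fail on the good event.*

*Proof.* Write $p_c=\Pr(R_k=r)$ for $c=(k,r)$. If $c$ is heavy and $w_c>2p_c$, its count is at least $\max\{2Np_c,6\lambda\}$. By Fact 1 this has probability at most $e^{-\lambda}$. We may therefore assume that $w_c\le2p_c$ on heavy columns.

In the Hilbert space $L^2(P)$, take
$$a_\ell=R_\ell,\qquad b_c=\frac{w_c}{p_c}\mathbf 1\{R_k=r\}.$$
Exactness gives $X_{\ell c}=\langle a_\ell,b_c\rangle$. Also $\|a_\ell\|\le1$ and $\|b_c\|^2=w_c^2/p_c\le2w_c$. The matrix $X^0$ obtained from $X$ by zeroing the other columns is thus admissible, and a feasible $Y$ exists.

The columns that are not heavy contribute at most $\sum_cw_c/(\bar qn)=1/\bar q$ to the squared residual of each row. With Lemma 4, this gives $\sum_\ell\sigma_\ell^2\le3000\lambda^3n$ over the block. At least half its arms therefore have $\sigma_\ell^2\le V/2$. By Fact 1, each of these is accepted except with probability $e^{-V/6}$. ∎

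## Appendix D: Regret Bounds for C-ELIM

**Proof of Theorem 1.** The bad events contribute at most $1$ to the expected regret. Work on the good event.

Suppose that the table is valid, that $k^*\in\mathcal A_i$, and that phase $i$ ends without a switch. By (2),
$$U_{k^*}\ge\mu^*-\epsilon_i\ge\beta_i-2\epsilon_i,\qquad\mu^*\le\max_\ell U_\ell+\epsilon_i\le\beta_i+3\epsilon_i.\tag{3}$$
In particular, $k^*$ is never eliminated.

Let $i(t)$ be the phase of round $t$. By Lemma 3 and a geometric sum, the rounds before any switch satisfy
$$\sum_t\epsilon_{i(t)}\le\epsilon T+\tilde O(K(\epsilon)/\epsilon)\qquad\text{for every }\epsilon\in(0,1].$$
If $K_{\rm eff}<T$, take $\epsilon=\sqrt{K_{\rm eff}/T}$. Then $K(\epsilon)\le K_{\rm eff}$, because $1/(q\epsilon)=K_{\rm eff}$ when $K_{\rm eff}=(T/q^2)^{1/3}$, and the other cases are immediate. Hence
$$\sum_t\epsilon_{i(t)}=\tilde O\big(\sqrt{K_{\rm eff}T}\big).\tag{4}$$
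This also holds trivially when $K_{\rm eff}=T$.

*Exact tables.* No routine fails, by Lemmas 1 and 5. By (2), we have $\beta_i\ge\max_\ell U_\ell-2\epsilon_i$, and every $\ell\in\mathcal A_{i+1}$ has $\mu_\ell\ge\beta_i-3\epsilon_i$. No switch therefore occurs.

By (3), every arm pulled in phase $i\ge2$ has gap at most $6\epsilon_{i-1}=12\epsilon_i$. The bound $12\epsilon_i$ also holds in phase $1$. Now (4) proves the first bound. Only phases with $12\epsilon_i\ge\Delta_{\min}$ incur regret, so Lemma 3 proves the second.

*Valid tables.* Before a switch, the third switching rule and (3) give
$$\Delta_{k_t}\le12\epsilon_{i(t)}+2\sqrt{\lambda/n_{k_t}}$$
at every pull except an arm's first. The square-root terms sum to $O(\sqrt{\lambda KT})$, and first pulls cost at most $\min\{K,T\}$. Adding (4) and the regret of UCB gives $\tilde O(\sqrt{KT})$. ∎

**Proof of the upper bound in Theorem 3.** Replace Routine M by the following. Set $n=\lceil10\lambda/(\bar q\epsilon^2)\rceil$, and measure all arms if $|\mathcal A|\le n$. Otherwise form $X$ using $N=\lceil2\lambda/\epsilon^2\rceil$, take one fresh mask, and return
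$$U_\ell=\frac1{\bar qn}\sum_c\xi_cX_{\ell c}.$$
The sum has variance at most $\bar qn$. By Fact 1, $U_\ell$ is within $\epsilon/2$ of $\frac1n\sum_cX_{\ell c}$ except with probability $2e^{-\bar qn\epsilon^2/10}\le2e^{-\lambda}$. Pairwise exactness gives $\phi_{\ell,k}=\mu_\ell$, so (1) yields (2).

Use this routine while $1/(q\epsilon_i^2)\le q^{-m}$, and Routine F afterwards. The preceding proof applies with $1/(q\epsilon^2)$ in place of $1/(q\epsilon)$, and with $\sqrt{T/q}$ in place of $(T/q^2)^{1/3}$. ∎

## Appendix E: Lower Bounds

### E.1 The construction

Fix $n,m\ge2$ and $0<\Delta\le1/(4m)$. Let $\mathcal V=\{0,\frac1{m-1},\dots,1\}$, and let $p$ be uniform on $\mathcal V$. Obtain $p'$ from $p$ by moving mass $\Delta$ from $0$ to $1$.

Under hypothesis $H_0$, all $n$ arms have law $p$ and mean $1/2$. Under $H_j$, arm $j$ instead has law $p'$ and mean $1/2+\Delta$. Write $p_k$ for the law of arm $k$. In every case $p_k(r)\ge3/(4m)$.

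Set
$$d=\lceil1600m^2qn+128+2\ln(100nm)\rceil.$$
Draw independent vectors $g_{k,r}\sim\mathcal N(0,I_d/d)$, and define
$$u_{k,r}=g_{k,r}-\frac1m\sum_{r'}g_{k,r'},\qquad v_k=\sum_rr\,u_{k,r}=\sum_r(r-\tfrac12)g_{k,r}.$$
For an amplitude $\alpha>0$, we prescribe the pair laws
$$\Pr(R_k=r,R_\ell=r')=p_k(r)p_\ell(r')+\alpha\langle u_{k,r},u_{\ell,r'}\rangle\qquad(k\ne\ell).\tag{5}$$
Since $\sum_ru_{k,r}=0$, they have the required marginals. Their conditional means are
$$s_{\ell,k}(r)=\mu_\ell+\frac{\alpha\langle v_\ell,u_{k,r}\rangle}{p_k(r)}.\tag{6}$$

**Lemma 6 (Existence of the distributions).** *With probability at least $0.98$ over the vectors $g$, the following hold under every hypothesis.*

*(a) If $\alpha=1/(64m^2\ln(2nmd))$, one joint law of all $n$ rewards has the pair laws (5).*

*(b) If $\alpha=\sqrt d\big/\big(2m^2\sqrt{8\ln(200n^2m^2)}\big)$, each expression (5) is a probability law.*

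*Proof.* Each $u_{k,r}$ has law $\mathcal N(0,(1-1/m)I_d/d)$. By Fact 3, all of them have norm at most $2$, except with probability $nme^{-d/2}\le0.01$.

(a) Fix such vectors. Let $\zeta$ be uniform on $\{-1,1\}^d$, and put $t=\sqrt{8\ln(2nmd)}$. Let $F$ be the event that $|\langle u_{k,r},\zeta\rangle|>t$ for some $(k,r)$. Hoeffding's inequality gives $\Pr(F)\le1/d$.

The matrix $W=\mathbb E[\zeta\zeta^\top\mathbf 1_F]$ is therefore positive semidefinite with trace at most $1$. Fix an orthonormal eigenbasis. Let $Z'$ equal each basis vector, with a random sign, with probability equal to its eigenvalue, and let it be zero otherwise. Then $\mathbb E[Z'Z'^\top]=W$.

Let $Z$ be an equal mixture of $\zeta\mathbf 1_{F^c}$ and $Z'$. Both are symmetric, and $t\ge2$, so
$$\mathbb EZ=0,\qquad\mathbb E[ZZ^\top]=I_d/2,\qquad|\langle u_{k,r},Z\rangle|\le t.$$
Given $Z$, draw the rewards independently with
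$$\Pr(R_k=r\mid Z)=p_k(r)+\frac{\langle u_{k,r},Z\rangle}{2mt}.$$
These probabilities are positive and sum to one. Averaging their products gives (5) with $\alpha=1/(8m^2t^2)$, as required.

(b) Given $u_{\ell,r'}$ of norm at most $2$, the inner product in (5) is centered Gaussian with variance at most $4/d$. Except with a further probability $0.01$, all these inner products have absolute value at most $\sqrt{8\ln(200n^2m^2)/d}$. The second term of (5) then has absolute value at most $1/(2m^2)$, while the first is at least $9/(16m^2)$. ∎

### E.2 Information in the surviving entries

Call a pair $\{j,k\}$ *hidden* if $s_{j,k}$ and $s_{k,j}$ each have an erased entry, and at least one of them has two or more. A pair fails to be hidden with probability at most
$$2q^m+m^2q^{2m-2}\le2m^2q^m.\tag{7}$$
The next lemma shows, quantitatively, that the surviving entries of a hidden pair satisfy no linear relation.

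**Lemma 7.** *Let $x,y\in\mathbb R^{\mathcal V}$ each have a zero coordinate, and let one of them have at least two. Write $\bar x,\bar y$ for their coordinate averages, and set*
$$M_{rr'}=(r-\tfrac12)(x_{r'}-\bar x)+(y_r-\bar y)(r'-\tfrac12).$$
*Then*
$$\frac{\|x\|^2+\|y\|^2}{13m^3}\le\|M\|_F^2\le\frac m2\big(\|x\|^2+\|y\|^2\big).$$

*Proof.* The upper bound follows from the triangle inequality and $\sum_r(r-\frac12)^2\le m/4$.

For the lower bound, an alternating sum of four entries of $M$ gives
$$\big|(r_1-r_2)(x_{r_1'}-x_{r_2'})+(y_{r_1}-y_{r_2})(r_1'-r_2')\big|\le2\|M\|_F.$$
By symmetry, suppose that $x$ has two zeros. Taking them as $r_1',r_2'$ shows that $|y_{r_1}-y_{r_2}|\le2m\|M\|_F$ for all $r_1,r_2$. Since $y$ has a zero, $\|y\|_\infty\le2m\|M\|_F$.

Next take $r_1=1$, $r_2=0$ and $r_2'$ a zero of $x$. This gives $\|x\|_\infty\le(2+2m)\|M\|_F\le3m\|M\|_F$. Summing squares proves the claim. ∎

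**Lemma 8.** *Suppose that $200m^2nq^m\le1$. Let $\mathcal T$ consist of the mask and the surviving entries of (6), with $g$ random. The total variation distance between its laws under $H_0$ and $H_j$ is at most $0.03+\sqrt{\kappa/2}$, where*
$$\kappa=200mqn\,\Delta^2\Big(120m^6+\frac{26md}{\alpha^2}\Big).$$

*Proof.* Condition on the mask and on all $g_{k,r}$ with $k\ne j$. These have the same law under both hypotheses, and they determine every entry not involving $j$.

Let $h$ be the number of surviving off-diagonal entries involving $j$. Let $G$ have as rows the vectors $g_{k,r}$, for all $r$ and all $k\ne j$ sharing a surviving entry with $j$. Except with probability $0.03$, the following hold.

- Every pair $\{j,k\}$ is hidden, by (7).
- We have $h\le200mqn$, by Markov's inequality.
- The singular values of $G$ lie in $[1/2,3/2]$. This follows from Fact 3 with $x=4$, since $G$ has at most $mh\le200m^2qn$ rows.

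Assume these properties. If $h=0$, the conditional laws agree, so suppose $h\ge1$.

Subtract $1/2$ from the $h$ entries and divide by $\alpha m$. Under $H_0$, the entry $s_{j,k}(r')$ becomes $\langle v_j,u_{k,r'}\rangle$, and $s_{k,j}(r)$ becomes $\langle u_{j,r},v_k\rangle$. These are linear in $(g_{j,r})_r$, so they form a centered Gaussian vector $S$ with some covariance $\Sigma$.

Consider a linear combination of its coordinates. Let $x^k$ and $y^k$ be the coefficients of the two types, extended by zero at erased positions. The combination equals
$$\sum_r\Big\langle g_{j,r},\ \sum_{k,r'}M^k_{rr'}\,g_{k,r'}\Big\rangle,$$
where $M^k$ is the matrix of Lemma 7 for $(x^k,y^k)$. By the bounds on $G$, its variance lies between $\frac1{4d}\sum_k\|M^k\|_F^2$ and $\frac9{4d}\sum_k\|M^k\|_F^2$. Lemma 7 now gives
$$\frac1{52m^3d}\,I\ \preceq\ \Sigma\ \preceq\ \frac{9m}{8d}\,I.\tag{8}$$

Under $H_j$, formula (6) changes $S$ into $(I+E)S+b$. The coordinates of $b$ are $0$ or $\Delta/(\alpha m)$. The matrix $E$ is diagonal, with entries $0$ or $1/(mp'(r))-1$, so $|E_{ii}|\le2m\Delta\le1/2$. The KL divergence of the new Gaussian law from the old one is
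$$\operatorname{tr}E-\ln\det(I+E)+\tfrac12\operatorname{tr}(\Sigma^{-1}E\Sigma E)+\tfrac12b^\top\Sigma^{-1}b.$$
Using (8) and $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, this is at most
$$30m^4\|E\|_F^2+26m^3d\,\|b\|^2\le h\Delta^2\Big(120m^6+\frac{26md}{\alpha^2}\Big)\le\kappa.$$
Apply Pinsker's inequality and average over the conditioning. ∎

### E.3 Proof of Theorem 2 and of the lower bound in Theorem 3

Put $n_*=K_{\rm eff}$ for Theorem 2, and $n_*=\min\{K,T,q^{-m},\sqrt{T/q}\}$ for Theorem 3. We must prove a lower bound of $\tilde\Omega(\sqrt{n_*T})$.

**Choice of parameters.** Replace $m$ by $\min\{m,\,2+\lceil\ln T/\ln(1/q_0)\rceil\}$. This leaves $n_*$ unchanged, since $q^{-m}\ge T$ whenever $m$ has been reduced. Powers of $m$ are now logarithmic factors.

Let $n=\lfloor n_*/(200m^2)\rfloor$. If $n<2$, it suffices to prove $\Omega(\sqrt T)$. Take two independent Bernoulli arms. All four off-diagonal entries are erased with probability at least $(1-q_0)^4$, and Fact 4 applies on that event.

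Suppose that $n\ge2$. Then $n=\tilde\Omega(n_*)$ and $200m^2nq^m\le1$. Put $\Delta=\delta\sqrt{n/T}$, with $\delta$ chosen below.

For Theorem 2, take $\alpha$ from Lemma 6(a). Then $d/\alpha^2=\tilde O(1+qn)$. Since $n\le T$ and $q^2n^3\le T$,
$$\kappa=\tilde O\big((1+qn)^2\Delta^2\big)=\tilde O(\delta^2).$$
For Theorem 3, take $\alpha$ from Lemma 6(b). Then $d/\alpha^2=\tilde O(1)$. Since $qn^2\le T$,
$$\kappa=\tilde O(qn\Delta^2)=\tilde O(\delta^2).$$
In either case we can choose $\delta=\tilde\Omega(1)$ so that
$$m\Delta\le\tfrac14,\qquad\sqrt{\kappa/2}\le0.05,\qquad\sqrt{2m}\,\delta\le0.05.$$

**The player cannot find the optimal arm.** Fix an algorithm. If (6) produces an input on which it is undefined, let it always pull arm $1$. Write $\mathbb E_j$ for expectation under $H_j$, including the randomness of $g$. Some arm $j$ has $\mathbb E_0[n_j(T)]\le T/n$.

Pass from $H_0$ to $H_j$ in two steps. First, keep the law of $\mathcal T$ and change only the rewards of arm $j$. We have
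$$\mathrm{KL}(p\|p')\le\Delta^2\Big(\frac1{p'(0)}+\frac1{p'(1)}\Big)\le4m\Delta^2.$$
Apply Fact 4 conditionally on $\mathcal T$, and then Pinsker's inequality. The joint law of $\mathcal T$ and the history changes by at most $\sqrt{2m\Delta^2T/n}\le0.05$ in total variation.

Second, change the law of $\mathcal T$ while keeping the reward laws fixed. The conditional law of the history given $\mathcal T$ is unaffected. By Lemma 8, this step costs at most $0.08$.

It follows that
$$\mathbb E_j[n_j(T)]\le T/n+0.13\,T\le0.63\,T,\qquad\mathbb E_j[Reg(T)]\ge0.37\,\Delta T.$$

**Fixing an instance.** Regret under $H_j$ is always at most $\Delta T$. The values of $g$ excluded by Lemma 6 therefore contribute at most $0.02\,\Delta T$. Since $g$ is independent of the mask, some fixed $g$ satisfying Lemma 6 has expected regret at least
$$0.35\,\Delta T=\tilde\Omega\big(\sqrt{n_*T}\big).$$
Its table is exact in case (a) and pairwise exact in case (b). This proves both lower bounds. ∎
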